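\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short proof of the integral representation of the relative entropy with respect to a nondegenerate diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of MacLaurin and Faugeras for the relative entropy $R(\mu||P)$. Here $\mu$ is any probability measure on $C([0,T];\R^d)$, and $P$ solves a martingale problem with continuous coefficients and positive definite diffusion matrix. The formula expresses $R(\mu||P)$ through the Dawson--G\"artner action of the conditional marginals of $\mu$. As usual, the action is infinite when these marginals are not absolutely continuous in time. We show that this convention may be omitted when the entropy is finite, but not in general. The proof rests on one application of the Riesz representation theorem and one of Girsanov's theorem, and uses no large deviation theory.
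\end{abstract}

\section{Introduction}

The relative entropy $R(\mu||P)$ is the rate function in Sanov's theorem. When $P$ is the law of a diffusion, it measures how unlikely it is that many independent copies of the diffusion have an empirical measure close to $\mu$. One would therefore like to compute it from the generator of $P$.

Dawson and G\"artner \cite{DG} solved the corresponding problem for the flow of one-time marginals. Their rate function is an action, that is, the time integral of a cost determined by the generator. MacLaurin and Faugeras \cite[Theorem 1]{MF} recovered the entropy on path space from the same action. One partitions $[0,T]$, conditions $\mu$ on the past at each point of the partition, adds the expected actions of the conditional flows, and takes the supremum over partitions. Their proof passes to finite-dimensional marginals through a projective limit of large deviation principles, and then applies the main estimates of \cite[Section 4]{DG} on each subinterval.

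A second line of work identifies the entropy with the energy of a drift. It goes back to F\"ollmer \cite{Fo} for Wiener measure, and Cattiaux and L\'eonard \cite{CL} connected it with flows of marginals. L\'eonard \cite{Le} constructs the drift of a measure of finite entropy from exponential supermartingales and the Riesz theorem. Lacker \cite[Lemma 4.4]{La} goes from a drift to the entropy by stopping and changing the measure. We borrow both ideas, together with the concatenation of solutions due to Stroock and Varadhan \cite[Section 6.1]{SV}, and we prove the versions that we need.

In this paper we compare both sides of the formula with a single number $\Gamma$, the supremum of a quadratic functional over step functions. That $\Gamma$ is a lower bound follows quickly from the definitions. If $\Gamma$ is finite, the Riesz theorem gives a drift of energy at most $\Gamma$, and this energy is an upper bound. No result of \cite{DG} or \cite{MF} is used, nor any known formula for the entropy of a diffusion.

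One point of the statement needs care. In \cite{DG} the action of a flow that is not absolutely continuous is infinite. The statement in \cite{MF} says only that a derivative which does not exist counts as infinite. If this is read pointwise in time, with nothing added, the formula fails for some measures of infinite entropy. We prove it for every $\mu$ with the convention of \cite{DG}, and under the pointwise reading for every $\mu$ of finite entropy.

\section{Outline of Main Result}

Let $\T=C([0,T];\R^d)$, with coordinate process $X$ and canonical filtration $(\F_t)$. By a \emph{law} we mean a Borel probability measure on $\T$. We write $\J_*$ for the set of partitions $\sigma=\{0=t_1<\dots<t_m=T\}$, and $\underline\sigma(t)$ for the last point of $\sigma$ in $[0,t]$. Let $\D=C_c^\infty(\R^d)$.

\begin{definition}\label{def:R}
For laws $\mu,P$ and a $\sigma$-algebra $\mathcal H\subseteq\F_T$,
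\[
R_{\mathcal H}(\mu||P)=\sup_\phi\big\{E^\mu[\phi]-\log E^P[e^\phi]\big\},
\]
where $\phi$ ranges over the bounded $\mathcal H$-measurable functions. We put $R=R_{\F_T}$ and $R_0=R_{\F_0}$.
\end{definition}

Consider the generator
\[
\Lg_tf(y)=\frac12\sum_{j,k}a^{jk}(t,y)\,\partial_j\partial_kf(y)+\sum_jb^j(t,y)\,\partial_jf(y),
\]
where $a$ and $b$ are continuous on $[0,T]\times\R^d$ and each matrix $a(t,y)$ is symmetric and positive definite. A law \emph{solves the martingale problem} if, for every $f\in\D$, the bounded process
\[
M^f_t=f(X_t)-f(X_0)-\int_0^t\Lg_uf(X_u)\,du
\]
is a martingale under it. This is equivalent to the local martingale problem on $C^2(\R^d)$. Throughout, $P$ is a solution with initial distribution $\mu_I$.

Fix a law $\mu$. Let $E_{s,x}$ denote expectation under the regular conditional probability of $\mu$ given that $X=x$ on $[0,s]$. In the notation of \cite{MF}, $E_{s,x}[f(X_t)]$ is $E^{\mu_{t|[0,s],x}}[f]$. For $t\ge s$ put
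\begin{equation}\label{eq:Lambda}
\Lambda_s(t,x)=\sup_{f\in\D}\Big\{\frac{\partial}{\partial t}E_{s,x}[f(X_t)]-E_{s,x}\Big[\Big(\Lg_tf+\frac12\nabla f\cdot a(t,\cdot)\nabla f\Big)(X_t)\Big]\Big\},
\end{equation}
where a derivative that does not exist is given the value $+\infty$. We call $\mu$ \emph{regular along $\sigma$} if, for $\mu$-a.e.\ $x$, all $j<m$ and all $f\in\D$, the function $t\mapsto E_{t_j,x}[f(X_t)]$ is absolutely continuous on $[t_j,t_{j+1}]$. The \emph{action along $\sigma$} is
\begin{equation}\label{eq:I}
I_\sigma=\int_\T\int_0^T\Lambda_{\underline\sigma(t)}(t,x)\,dt\,\mu(dx)
\end{equation}
if $\mu$ is regular along $\sigma$, and $I_\sigma=\infty$ otherwise.

\begin{theorem}\label{thm:main}
Let $a,b$ be continuous, with $a$ positive definite, and let $P$ solve the martingale problem. For every law $\mu$,
\begin{equation}\label{eq:main}
R(\mu||P)=R_0(\mu||P)+\sup_{\sigma\in\J_*}I_\sigma\qquad\text{in }[0,\infty].
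\end{equation}
In particular, if $R(\mu||P)<\infty$, then $\mu$ is regular along every partition, and $I_\sigma$ is always given by \eqref{eq:I}.
\end{theorem}

\begin{remark}
The integral \eqref{eq:I} is well defined. Taking $f=0$ shows that $\Lambda_s\ge0$. The expression in braces in \eqref{eq:Lambda} is Borel in $(t,x,f)$, and $\D$ is a countable union of Polish spaces. Hence the sets $\{\Lambda_s>c\}$ are analytic, and so universally measurable.
\end{remark}

Section \ref{sec:prelim} defines $\Gamma$ and lists the textbook facts that we use. Section \ref{sec:proof} proves the theorem. Section \ref{sec:cor} draws two corollaries and compares the proof with earlier ones. The Appendix shows why regularity is needed, and removes a well-posedness assumption made for convenience in Section \ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

For $v,w\in\R^d$ write $(v,w)_t=v\cdot a(t,X_t)w$ and $|v|_t^2=(v,v)_t$. Inside these expressions $\nabla f$ stands for $\nabla f(X_t)$. Let $H$ be the space of progressively measurable $\R^d$-valued processes $h$, taken modulo $dt\otimes\mu$-null sets, with
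\[
\|h\|^2=E^\mu\int_0^T|h_t|_t^2\,dt<\infty .
\]
It is a Hilbert space, since $h\mapsto a^{1/2}h$ identifies it with an $L^2$ space.

The function $t\mapsto E_{s,x}[\Lg_tf(X_t)]$ is continuous. Thus $E_{s,x}[f(X_t)]$ and $E_{s,x}[M^f_t]$ differ by a $C^1$ function of $t$, and
\begin{equation}\label{eq:Lambda2}
\Lambda_s(t,x)=\sup_{f\in\D}\Big\{\frac{\partial}{\partial t}E_{s,x}[M^f_t]-\frac12E_{s,x}\big[|\nabla f|_t^2\big]\Big\}.
\end{equation}

\begin{definition}
A \emph{step function} on $\sigma\in\J_*$ is a process $F_t=\sum_{j<m}\one_{[t_j,t_{j+1})}(t)f_j$, where each $f_j:\T\to\D$ is $\F_{t_j}$-measurable and takes finitely many values. We write $\nabla F_t=\nabla f_j(X_t)$ for $t\in[t_j,t_{j+1})$, and define the bounded random variables
\[
M(F)=\sum_{j<m}\big(M^{f_j}_{t_{j+1}}-M^{f_j}_{t_j}\big),\qquad
G(F)=M(F)-\frac12\int_0^T|\nabla F_t|_t^2\,dt .
\]
Finally, with $F$ ranging over the step functions on all partitions,
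\[
\Gamma=\sup_FE^\mu[G(F)]\in[0,\infty].
\]
\end{definition}

Refining $\sigma$ does not change $M(F)$. The step functions therefore form a vector space, on which $F\mapsto M(F)$ and $F\mapsto\nabla F\in H$ are linear.

We use three textbook facts. Stochastic calculus is carried out in the usual augmentation of $(\F_t)$, in which continuous martingales remain martingales.

\begin{enumerate}
\item[(A)] Let $Q$ be a law, and let $h$ be progressively measurable with $\int_0^T|h_t|_t^2dt<\infty$ $Q$-a.s. Suppose that
\begin{equation}\label{eq:N}
N^f_t=M^f_t-\int_0^t(h_u,\nabla f)_u\,du
\end{equation}
is a $Q$-martingale for every $f\in\D$. Then
\[
Y_t=X_t-X_0-\int_0^t\big(b(u,X_u)+a(u,X_u)h_u\big)\,du
\]
is a continuous local martingale with $d\langle Y^j,Y^k\rangle_t=a^{jk}(t,X_t)\,dt$, and $N^f=\int\nabla f(X)\cdot dY$. (Take $f$ equal to $y^j$ or $y^jy^k$ on large balls and use It\^o's formula; see the proof of \cite[Proposition 5.4.6]{KS}.)

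\item[(B)] If $U$ is a continuous local martingale with $U_0=0$, then $Z=\exp(U-\frac12\langle U\rangle)$ is a supermartingale. If $\langle U\rangle_T$ is bounded, then $Z$ is a martingale. In that case, for each continuous local martingale $N$, the process $N-\langle N,U\rangle$ is a local martingale under the measure with density $Z_T$. This is Girsanov's theorem \cite[Section VIII.1]{RY}.

\item[(C)] If $R_0(\mu||P)<\infty$, then the initial distribution of $\mu$ has a density $\rho$ with respect to $\mu_I$, the variable $\log\rho(X_0)$ is $\mu$-integrable, and its mean is $R_0(\mu||P)$ \cite[Lemma 1.4.3]{DE}.
\end{enumerate}

As in \cite{DG,MF}, we regard $P$ as a diffusion that can be restarted anywhere:
\begin{enumerate}
\item[(W)] for each $(s,y)$, the martingale problem on $[s,T]$ has exactly one solution $P_{s,y}$ starting from $y$.
\end{enumerate}
Then $P_{s,y}$ is measurable in $(s,y)$, and the solution is unique for every initial distribution (apply \cite[Theorem 21.10]{Ka} to the space-time process). Only Lemma \ref{lem:dom} uses (W), and Section \ref{app:W} shows that the lemma holds without it.

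\section{The Relative Entropy $R(\cdot||P)$ using Step Functions}\label{sec:proof}

We begin with the two lower bounds.

\begin{lemma}\label{lem:lower}
\textup{(i)} $R_0(\mu||P)+\Gamma\le R(\mu||P)$.

\textup{(ii)} $E^\mu[G(F)]\le I_\sigma$ for each step function $F$ on $\sigma$. Hence $\Gamma\le\sup_\sigma I_\sigma$.
\end{lemma}

\begin{proof}
(i) By (A) with $Q=P$ and $h=0$, we have $M(F)=\int_0^T\nabla F_t\cdot dY_t$ under $P$. So (B) gives $E^P[e^{G(F)}\mid\F_0]\le1$. For bounded $\F_0$-measurable $g$, the choice $\phi=g+G(F)$ in Definition \ref{def:R} yields
\[
R(\mu||P)\ge E^\mu[g]-\log E^P[e^g]+E^\mu[G(F)].
\]
Take the supremum over $g$ and $F$.

(ii) We may assume that $\mu$ is regular along $\sigma$. For $\mu$-a.e.\ $x$, the random function $f_j$ equals the fixed function $f=f_j(x)$ almost surely under $E_{t_j,x}$. By absolute continuity and \eqref{eq:Lambda2},
\[
E_{t_j,x}\Big[M^f_{t_{j+1}}-M^f_{t_j}-\frac12\int_{t_j}^{t_{j+1}}|\nabla f|_t^2\,dt\Big]\le\int_{t_j}^{t_{j+1}}\Lambda_{t_j}(t,x)\,dt .
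\]
Integrate with respect to $\mu(dx)$ and sum over $j$.
\end{proof}

We call $h\in H$ a \emph{drift} of $\mu$ if the process $N^f$ in \eqref{eq:N} is a $\mu$-martingale for every $f\in\D$.

\begin{lemma}\label{lem:riesz}
If $\Gamma<\infty$, then $\mu$ has a drift $h$ with $\frac12\|h\|^2\le\Gamma$.
\end{lemma}

\begin{proof}
For every step function $F$ and every real $\lambda$,
\[
\lambda E^\mu[M(F)]-\tfrac12\lambda^2\|\nabla F\|^2=E^\mu[G(\lambda F)]\le\Gamma .
\]
Hence $|E^\mu[M(F)]|\le\sqrt{2\Gamma}\,\|\nabla F\|$. The map $\nabla F\mapsto E^\mu[M(F)]$ is thus a well-defined linear functional of norm at most $\sqrt{2\Gamma}$ on a subspace of $H$. The Riesz theorem, applied in the closure of this subspace, gives $h\in H$ with $\|h\|\le\sqrt{2\Gamma}$ and
\[
E^\mu[M(F)]=E^\mu\int_0^T(h_t,\nabla F_t)_t\,dt\qquad\text{for all }F.
\]
For $F=\one_A\one_{[s,t)}f$, with $s<t$, $A\in\F_s$ and $f\in\D$, this says that $E^\mu[\one_A(N^f_t-N^f_s)]=0$.
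\end{proof}

The energy of a drift bounds the action. The idea is to complete the square in \eqref{eq:Lambda2}. The only care needed is to choose the exceptional set of times independently of $f$.

\begin{lemma}\label{lem:action}
If $h$ is a drift of $\mu$, then $I_\sigma\le\frac12\|h\|^2$ for every $\sigma\in\J_*$.
\end{lemma}

\begin{proof}
Give $\D$ the norm $\|f\|_*=\sup_{t,y}\big(|f|+|\Lg_tf|+|a^{1/2}\nabla f|\big)$. With this norm $\D$ embeds in the separable space $C_0([0,T]\times\R^d;\R^{d+2})$, so it has a countable dense subset $\D_0$. Fix $s<T$ and put
\[
e(u)=E_{s,x}\big[|h_u|_u^2\big]^{1/2},\qquad \ell^f(u)=E_{s,x}\big[(h_u,\nabla f)_u\big].
\]
For $\mu$-a.e.\ $x$ we have $e\in L^2[s,T]$. Wherever $e$ is finite, $\ell^f$ is linear in $f$ and $|\ell^f|\le\|f\|_*\,e$. As $N^f$ is a martingale, for $\mu$-a.e.\ $x$ we also have
\begin{equation}\label{eq:ac}
E_{s,x}[M^f_t-M^f_s]=\int_s^t\ell^f(u)\,du
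\end{equation}
for all $f\in\D_0$ and all rational $t\in[s,T]$. Fix such an $x$. Both sides are continuous in $t$ and in $f$, so \eqref{eq:ac} holds for all $t\in[s,T]$ and $f\in\D$. In particular, $\mu$ is regular along every partition.

Almost every $t$ is a Lebesgue point of $e$ and of all the $\ell^g$ with $g\in\D_0$. Since $|\ell^f-\ell^g|\le\|f-g\|_*\,e$, such a $t$ is a Lebesgue point of every $\ell^f$. At this $t$ the derivative in \eqref{eq:Lambda2} exists and equals $\ell^f(t)$ for every $f\in\D$. Therefore
\[
\Lambda_s(t,x)=\sup_{f\in\D}E_{s,x}\Big[(h_t,\nabla f)_t-\frac12|\nabla f|_t^2\Big]\le\frac12E_{s,x}\big[|h_t|_t^2\big].
\]
Take $s=t_j$, integrate over $[t_j,t_{j+1}]\times\T$ with respect to $dt\otimes\mu$, and sum over $j$.
\end{proof}

The energy also bounds the entropy. We shall remove the drift up to a stopping time, and compare the resulting law with $P$ by means of the next lemma.

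\begin{lemma}\label{lem:dom}
Let $Q$ be a law with initial distribution $\rho\,\mu_I$. Let $\tau\le T$ be a stopping time such that $M^f_{t\wedge\tau}$ is a $Q$-martingale for every $f\in\D$. Then, as measures on $\T$,
\[
\one_{\{\tau=T\}}\,\rho(X_0)^{-1}\,Q\le P .
\]
\end{lemma}

\begin{proof}
Choose a Borel version of $\tau$. For $x\in\T$ and $r=\tau(x)$, let $K_x$ be the law of the path that follows $x$ on $[0,r]$ and continues according to $P_{r,x_r}$. Put $\tilde Q=\int K_x\,Q(dx)$. Let $s<t$ and $A\in\F_s$, and write
\[
\one_A(M^f_t-M^f_s)=\one_A(M^f_{t\wedge r}-M^f_{s\wedge r})+\one_A(M^f_{t\vee r}-M^f_{s\vee r}).
\]
The last term has mean zero under $K_x$, because $P_{r,x_r}$ solves the martingale problem. The first term on the right vanishes unless $s<r$, so it depends only on the path up to time $r$, which is $x$. Integrating in $x$, we obtain
\[
E^{\tilde Q}\big[\one_A(M^f_t-M^f_s)\big]=E^Q\big[\one_A(M^f_{t\wedge\tau}-M^f_{s\wedge\tau})\big]=0 .
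\]
Thus $\tilde Q$ solves the martingale problem with initial distribution $\rho\,\mu_I$. So does $\rho(X_0)P$, and by uniqueness the two agree. Since $K_x=\delta_x$ when $\tau(x)=T$, we get $\one_{\{\tau=T\}}Q\le\tilde Q=\rho(X_0)P$. The claim follows because $\rho(X_0)>0$ $Q$-a.s.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $h$ is a drift of $\mu$, then $R(\mu||P)\le R_0(\mu||P)+\frac12\|h\|^2$.
\end{lemma}

\begin{proof}
We may assume that $R_0(\mu||P)<\infty$. Take $\rho$ from (C), and $Y$ from (A) with $Q=\mu$. Put
\[
W_t=\int_0^th_u\cdot dY_u,\qquad Z=e^{-W-\frac12\langle W\rangle},\qquad \tau_n=T\wedge\inf\{t:\langle W\rangle_t\ge n\}.
\]
We have $E^\mu\langle W\rangle_T=\|h\|^2<\infty$. Hence $E^\mu[W_T]=0$ and $E^\mu[\log Z_T]=-\frac12\|h\|^2$. By (A) we also have $M^f=N^f+\langle N^f,W\rangle$.

Apply (B) to $U_t=-W_{t\wedge\tau_n}$. The law $Q_n=Z_{\tau_n}\mu$ is equivalent to $\mu$ and has the same initial distribution. Under it $N^f_t+\langle N^f,W\rangle_{t\wedge\tau_n}$ is a local martingale. Stopped at $\tau_n$ this process is $M^f_{t\wedge\tau_n}$, which is bounded and so is a $Q_n$-martingale. Lemma \ref{lem:dom} gives $\one_{\{\tau_n=T\}}Z_T\,\rho(X_0)^{-1}\mu\le P$. The events $\{\tau_n=T\}$ increase to a set of full $\mu$-measure, so
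\begin{equation}\label{eq:dom}
Z_T\,\rho(X_0)^{-1}\mu\le P .
\end{equation}
For bounded measurable $\phi$, \eqref{eq:dom} and Jensen's inequality give
\[
\log E^P[e^\phi]\ge\log E^\mu\big[e^\phi Z_T\,\rho(X_0)^{-1}\big]\ge E^\mu[\phi]-\tfrac12\|h\|^2-R_0(\mu||P).
\]
The lemma now follows from Definition \ref{def:R}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $\Gamma=\infty$, then $R(\mu||P)$ and $\sup_\sigma I_\sigma$ are both infinite by Lemma \ref{lem:lower}. Otherwise let $h$ be the drift given by Lemma \ref{lem:riesz}. Lemmas \ref{lem:lower}, \ref{lem:action} and \ref{lem:entropy} give
\begin{gather*}
\Gamma\le\sup_\sigma I_\sigma\le\tfrac12\|h\|^2\le\Gamma,\\
R_0(\mu||P)+\Gamma\le R(\mu||P)\le R_0(\mu||P)+\tfrac12\|h\|^2 .
\end{gather*}
All of these inequalities are therefore equalities, which proves \eqref{eq:main}.
\end{proof}

\section{Some Corollaries}\label{sec:cor}

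We keep the assumptions of Theorem \ref{thm:main}. The supremum in \eqref{eq:main} is a limit along any sequence of partitions whose mesh tends to zero. In \cite[Corollary 9]{MF} this is obtained along a suitably chosen sequence, when the entropy is finite.

\begin{corollary}
For every law $\mu$ and all $\sigma^{(n)}\in\J_*$ with mesh tending to zero,
\[
R(\mu||P)=R_0(\mu||P)+\lim_{n\to\infty}I_{\sigma^{(n)}} .
\]
\end{corollary}

\begin{proof}
Given a step function $F$, move each $t_j$ to the first point of $\sigma^{(n)}$ in $[t_j,T]$, keep the $f_j$, and discard empty intervals. This gives a step function $F^{(n)}$ on $\sigma^{(n)}$, and $G(F^{(n)})\to G(F)$ pointwise and boundedly. By Lemma \ref{lem:lower}(ii), $\liminf_nI_{\sigma^{(n)}}\ge E^\mu[G(F)]$. Hence $\liminf_nI_{\sigma^{(n)}}\ge\Gamma=\sup_\sigma I_\sigma$.
\end{proof}

The proof also recovers the known energy formula; compare \cite{Fo,Le,La}.

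\begin{corollary}
$R(\mu||P)$ is finite if and only if $R_0(\mu||P)$ is finite and $\mu$ has a drift $h\in H$. In that case $R(\mu||P)=R_0(\mu||P)+\frac12\|h\|^2$.
\end{corollary}

\begin{proof}
The equivalence follows from Lemmas \ref{lem:lower}, \ref{lem:riesz} and \ref{lem:entropy}. The identity was proved above for the drift $h$ of Lemma \ref{lem:riesz}. If $h'$ is another drift, then by (A) the process $\int_0^ta(u,X_u)(h_u-h'_u)\,du$ is a continuous local martingale of finite variation. It therefore vanishes, and $h=h'$ in $H$.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{MF} has three layers. Sanov's theorem, the projective limit theorem and the inverse contraction principle reduce the entropy to finitely many times. The chain rule and a monotonicity lemma then compare conditioning on finitely many times with conditioning on the whole past. Finally, Lemmas 4.2, 4.8 and 4.9 and inequality (4.35) of \cite{DG} relate the conditional entropies to the action. The first two layers have no counterpart here, since we never decompose the entropy in time. The third is replaced by the lemmas of Section \ref{sec:proof}.

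Lemmas \ref{lem:lower}(i) and \ref{lem:riesz} follow the proof of \cite[Theorem 2.1]{Le}; a Hilbert space representation for flows of marginals already appears in \cite[Lemma 4.8]{DG}. The theorems of \cite{Le} assume that the entropy is finite, so they do not show that finite action forces finite entropy. Our observation is that the Riesz argument needs only $\Gamma<\infty$, and that with $\D$-valued step functions $\Gamma$ is bounded by the action as well as by the entropy. One construction of the drift then serves both directions of the theorem.

Lemmas \ref{lem:dom} and \ref{lem:entropy} are a form of the classical stopping argument, carried out for additive noise in \cite[Appendix A]{La}. We pass to the limit in an inequality between measures, which gives \eqref{eq:dom} without computing the entropies of the stopped laws.

\section{Appendix}

\subsection{The Regularity Convention}

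The clause that $I_\sigma=\infty$ for irregular $\mu$ cannot be dropped. Take $d=T=1$, $a=1$, $b=0$ and $\mu_I=\delta_0$, so that $P$ is Wiener measure. Let $c$ be the Cantor function, and let $\mu$ be the law of $B+c$, where $B$ is a Brownian motion. Under $E_{s,x}$ the variable $X_t$ is Gaussian with mean $x_s+c(t)-c(s)$ and variance $t-s$. Off the Cantor set $c$ is locally constant, so for such $t>s$ and every $f\in\D$,
\[
\frac{\partial}{\partial t}E_{s,x}[f(X_t)]=\frac12E_{s,x}[f''(X_t)].
\]
Thus $\Lambda_s(t,x)=0$ for a.e.\ $t$, and the integral in \eqref{eq:I} vanishes for every $\sigma$. Also $R_0(\mu||P)=0$. Without the clause, the right side of \eqref{eq:main} would be zero. But $R(\mu||P)>0$, because $\mu\ne P$. By the last sentence of Theorem \ref{thm:main}, the entropy is in fact infinite.

The notion of absolute continuity in \cite{DG} and \cite[Definition 2]{MF} is stronger than ours, as it asks for a bound that is locally uniform in $f$. Theorem \ref{thm:main} holds with that notion too. Lemma \ref{lem:lower}(ii) is unaffected, and in Lemma \ref{lem:action} equation \eqref{eq:ac} gives the uniform bound
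\[
\big|E_{s,x}[f(X_{t'})-f(X_t)]\big|\le\|f\|_*\int_t^{t'}\big(1+e(u)\big)\,du,\qquad s\le t\le t'\le T .
\]

\subsection{Lemma \ref{lem:dom} without Assumption (W)}\label{app:W}

Suppose only that $P$ solves the martingale problem with initial distribution $\mu_I$. Let $p_k$ be the projection of $\R^d$ onto the closed ball of radius $k$ about the origin. The coefficients $a(t,p_ky)$ and $b(t,p_ky)$ are bounded and continuous, and the first is uniformly positive definite. Such coefficients satisfy (W), by \cite[Theorem 7.2.1]{SV}. Let $P^k$ be their solution with initial distribution $\mu_I$.

Up to $\zeta_k=T\wedge\inf\{t:|X_t|\ge k\}$, the two sets of coefficients define the same processes $M^f$. We apply Lemma \ref{lem:dom} with reference law $P^k$, first to $(P,\zeta_k)$ and then to $(Q,\tau\wedge\zeta_k)$. This gives
\[
\one_{\{\zeta_k=T\}}P\le P^k,\qquad \one_{\{\tau\wedge\zeta_k=T\}}\,\rho(X_0)^{-1}Q\le P^k .
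\]
The events $\{\zeta_k=T\}$ increase to $\T$, so the first inequality shows that $P^k\to P$ in total variation. Letting $k\to\infty$ in the second proves the lemma for $P$.

\end{document}
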